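# The Price of Independent Sources in Multi-output Gaussian Convolution Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning with a multi-output Gaussian convolution process is often made tractable by modeling the $q$ sources as independent, although sources that inform one target are usually dependent. We determine the cost of this assumption when the outputs are jointly Gaussian, risks are averaged over their law, and the smoothing kernels are not restricted to a parametric family. First, suitable fixed filters applied to separately fitted sources attain the error of full cokriging up to a factor $\kappa$. For i.i.d. designs, $\kappa-1$ is bounded by single-source learning curves, whatever the number of sources and their dependence. Second, likelihood training need not find these filters. Maximizing the expected log-likelihood gives cumulative log-loss at most $\kappa(2+\sqrt\lambda/2)$ times the optimum, where $\lambda\le q$ measures the redundancy of the sources. The order $\sqrt\lambda$ is sharp. Third, we find the exact rate for $q$ copies of a power-law process on the circle, with duplicated measurements at $n$ sites per source and $n_t$ target sites. In an explicit range of sample sizes, the effective sample size of this fit is $(q^2n^4/n_t)^{1/3}$ instead of $qn$. Its error therefore grows with the amount of target data.

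**Index Terms.** Gaussian process, transfer learning, convolution process, model misspecification, negative transfer.

## 1 Introduction

A multi-output Gaussian process predicts a sparsely observed *target* with the help of better observed *sources*. If the joint covariance is known, the optimal predictor is the posterior mean given all data, also called cokriging. With $q$ sources of size $n$ and $n_t$ target observations, computing it directly costs $O((qn+n_t)^3)$.

The multi-output Gaussian convolution process (MGCP) of Wang et al. [1] lowers this cost to $O(qn^3+n_t^3)$. Following [2], it drives each source by its own white noise and lets the target depend on all of these noises. The sources are then independent, and the covariance matrix has the shape of an *arrowhead* [3]. This assumption is seldom true, and the first simulation in [1] already uses correlated sources. The authors argue informally that it does not harm the target when every source is well sampled.

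That argument raises two questions. The first concerns the structure. Many dependent sources can jointly resolve details that none resolves alone, and separate fitting might discard those details. The second concerns training. Even if a good arrowhead predictor exists, the likelihood of a misspecified model may prefer another one.

We answer both questions for jointly Gaussian outputs and nonparametric smoothing kernels. Our contributions are as follows.

1. **The structure is nearly free.** For any dependence and any input domains, a limit of arrowhead predictors is within a factor $\kappa$ of cokriging at every test point. This factor is determined by the sources one at a time (Theorem 1).
2. **Likelihood training costs a square root.** In cumulative log-loss, maximizers of the expected log-likelihood are within a factor $\kappa(2+\sqrt\lambda/2)$ of cokriging. The order $\sqrt\lambda$ cannot be improved (Theorems 2 and 3).
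3. **Target data can hurt.** In a power-law model where every source equals the target, likelihood training loses a polynomial factor that increases with $n_t$ over an explicit range (Theorem 4).

Our statements about likelihood concern the expected log-likelihood, whose maximizer is what maximum likelihood estimates under misspecification [4]. They describe a bias of the training criterion. We do not analyze its sampling fluctuations.

Section 2 reviews earlier work and sets up the problem. Section 3 gives the general results, Section 4 solves two cases analytically, and Section 5 concludes. Proofs are in the appendices.

## 2 Preliminaries

### 2.1 Related works

Li and Kontar [3] show that arrowhead models can reduce to independent processes, and can therefore avoid negative transfer from unrelated outputs. The consistency results in [1], [3] refer to a true parameter inside the model, so they do not cover dependent sources. Chen et al. [5] bound the gain from joint modeling in terms of design geometry, mainly for separable covariances. Their experiments show that misspecification can reverse the gain.

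The closest results to Theorem 1 concern distributed regression, where all machines observe the same function. The Bayesian committee machine [6] adds local posterior precisions, which depend on the realized designs. Plain averaging of locally tuned posteriors is suboptimal [7]. Undersmoothing [8] or rescaling each frequency [9] restores frequentist minimax rates, provided that the number of machines is limited. Dobriban and Sheng [10] debias local ridge estimates with scalar weights and study infinitely many machines. Our predictor uses the debiasing idea of [9], [10]. Its guarantee is an average-case one, but it is nonasymptotic and allows any number of different, dependent outputs.

Our lower bound on the cokriging error uses the convexity argument of Opper and Vivarelli [11]. Lemma 2 turns an approximate recursion of Sollich and Halees [12] into an operator inequality, by a concavity argument familiar from Kalman filtering with random observations [13]. Passing only fitted source means to the target is a form of modularization [14].

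### 2.2 Multi-output Gaussian process

Let $f_1,\dots,f_q,f_t$ be centered, jointly Gaussian processes with arbitrary cross-covariances, on possibly different input domains. Output $i$ is observed on a design $X_i$ of $n_i$ points:
$$y_i=f_i(X_i)+\epsilon_i,\qquad \epsilon_i\sim\mathcal N(0,\sigma_i^2I),\quad \sigma_i>0 .$$
The designs and noise vectors are mutually independent, and independent of the processes. Designs may be deterministic. Expectations are over all of these variables. Sums over $i$ run over the sources unless stated otherwise.

Let $\mathcal H$ be the closed linear span of all process values, with covariance as inner product. We assume that $\mathcal H$ is separable, that each map $x\mapsto f_i(x)\in\mathcal H$ is bounded and measurable (also for $i=t$), and that no source is identically zero. Let $\Pi_i$ be the projection onto the closed span $\mathcal H_i$ of source $i$. For every output put
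$$B_i=\sigma_i^{-2}\sum_{x\in X_i}f_i(x)\otimes f_i(x).$$
Gaussian conditioning shows that the posterior variance of $F\in\mathcal H$ given all data is $\langle F,(I+\sum_iB_i+B_t)^{-1}F\rangle$.

For each source define the deterministic operators
$$T_i=\mathbb EB_i,\qquad A_i=\big[\mathbb E(I+B_i)^{-1}\big]^{-1}-I .$$
They are bounded, positive semidefinite, and zero on $\mathcal H_i^\perp$. Jensen's inequality gives $A_i\preceq T_i$. Our bounds involve two numbers:
$$\kappa=\inf\{c\ge1:\ T_i\preceq cA_i\text{ for all sources }i\},\qquad \lambda=\Big\|\sum_i\Pi_i\Big\| .$$
The *design factor* $\kappa$ involves no cross-covariance and equals one for deterministic designs. The *redundancy* $\lambda\in[1,q]$ is the best constant in each of the equivalent inequalities
$$\Big\|\sum_ih_i\Big\|^2\le\lambda\sum_i\|h_i\|^2\quad(h_i\in\mathcal H_i),\qquad \sum_i\|\Pi_iG\|^2\le\lambda\|G\|^2\quad(G\in\mathcal H).\tag{1}$$
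It equals $1$ for independent sources and $q$ for identical ones.

### 2.3 Convolution process

An *arrowhead model* $\theta$ specifies positive noise variances and a representation
$$f_i(x)=Z_i\big(g_{ii}(x)\big),\qquad f_t(x)=\sum_iZ_i\big(g_{it}(x)\big)+Z_t\big(g_{tt}(x)\big).\tag{2}$$
Here $Z_1,\dots,Z_q,Z_t$ are independent white noises on Hilbert spaces, and the kernels $g$ do not depend on the realized designs. The model is *stationary* if $Z(g(x))=\int g(x-u)Z(du)$, as in [1].

Under $\theta$, the target given the source data $y_S$ is a Gaussian process. We denote its mean by $\mu_\theta$ and its covariance by $V_\theta$.

For a predictive density $p(y_t\mid X,y_S)$, define the cumulative excess log-loss
$$J(p)=\mathbb E\log\frac{\mathcal N(y_t;f_t(X_t),\sigma_t^2I)}{p(y_t\mid X,y_S)} .$$
Its minimum $J^*$ is attained by cokriging. Write $J(\theta)$ for the loss of model $\theta$, and let $\chi(x)=\log x+x^{-1}-1$. If $p=\mathcal N(\mu(X_t),\Sigma)$ and $r=f_t(X_t)-\mu(X_t)$, then
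$$2J(p)=\mathbb E\big[\operatorname{tr}\chi(\Sigma/\sigma_t^2)+r^T\Sigma^{-1}r\big]=\sum_{j=1}^{n_t}\mathbb E\Big[\chi(v_j/\sigma_t^2)+\frac{(f_t(x_{t,j})-m_j)^2}{v_j}\Big].\tag{3}$$
Here $m_j$ and $v_j$ are the predictive mean and variance of the $j$th target observation, given the sources and the earlier target observations.

Let $L(\theta)=\mathbb E\log p_\theta(y\mid X)$ be the expected log-likelihood. The arrowhead likelihood factorizes over the sources, so $L(\theta)=\text{const}-D(\theta)$, where
$$D(\theta)=\sum_i\mathbb E\,\mathrm{KL}\big(p(y_i\mid X_i)\,\|\,p_\theta(y_i\mid X_i)\big)+J(\theta).\tag{4}$$

## 3 Model development

### 3.1 Decoupled modeling framework

For $a\in\mathcal H_i$, let $\widehat a=\mathbb E[a\mid X_i,y_i]$ be its estimate from source $i$ alone. Define
$$R=\Big(I+\sum_iA_i\Big)^{-1},\qquad a_i^*(x)=(I+A_i)\Pi_iRf_t(x),$$
$$\tilde\mu(x)=\sum_i\widehat{a_i^*(x)},\qquad \tilde k(x,x')=\langle f_t(x),Rf_t(x')\rangle .$$
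Thus $\tilde\mu$ filters each fitted source and adds the results. The filters depend on the joint covariance and the laws of the designs, but not on the realized designs or responses.

The *decoupled predictor* $\tilde f$ is single-output Gaussian process regression on the target data, with prior mean $\tilde\mu$ and kernel $\tilde k$. Its predictive density is $\tilde p=\mathcal N(\tilde\mu(X_t),\tilde k(X_t,X_t)+\sigma_t^2I)$.

**Theorem 1.** *In the setting of Section 2.2, the following hold.*

*(a) For every test point $x$,*
$$\mathbb E\big(f_t(x)-\tilde f(x)\big)^2\le\kappa\,\mathbb E\operatorname{Var}\big(f_t(x)\mid X,y\big).$$
*Moreover, $J(\tilde p)\le\kappa J^*$.*

*(b) There is a sequence of arrowhead models whose posterior means converge to $\tilde f(x)$ in $L^2$ for every $x$.*

*(c) Suppose that each source design is an i.i.d. sample. Let $\varepsilon_{i,j}$ be the supremum over $x$ of the expected posterior variance of $f_i(x)$ given $j$ observations of source $i$ alone. Then*
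$$\kappa\le1+\max_{i\le q}\frac1{n_i\sigma_i^2}\sum_{j=0}^{n_i-1}\varepsilon_{i,j}.$$

The proof is in Appendices A and B, where we also show that the factor $\kappa$ cannot be lowered in the first inequality.

For a continuous kernel on a compact metric space and a design law of full support, local averaging shows that $\varepsilon_{i,j}\to0$. The contribution of such a source to the bound in (c) therefore vanishes as $n_i\to\infty$. No relation between $q$ and $n_i$ is needed. The target design is arbitrary, so the theorem covers scarce target data and extrapolation.

### 3.2 Statistical properties of likelihood training

The models in Theorem 1(b) scale the source variances toward zero, so the likelihood does not favor them. Suppose instead that each source is modeled correctly. The model then adds the sources' posterior variances as if their errors were independent. With the optimal filters, this sum can be about $\lambda$ times the actual error. The target data reveal the discrepancy, and the likelihood responds by shrinking the filters. The next theorem bounds the resulting loss.

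**Theorem 2.** *In the setting of Section 2.2, there is an arrowhead model $\theta^\circ$ with the true marginal law for every source and the following property. For any $\Delta\ge0$, every arrowhead model with $L(\theta)\ge L(\theta^\circ)-\Delta$ satisfies*
$$J(\theta)\le\kappa\Big(2+\frac{\sqrt\lambda}{2}\Big)J^*+\Delta .$$

The proof is in Appendix C. The bound holds with $\Delta=0$ for a maximizer of $L$ over any arrowhead class containing $\theta^\circ$. If a nonnegative penalty is subtracted from $L$, it holds with $\Delta$ equal to the penalty at $\theta^\circ$.

### 3.3 Domain adaptation

Theorems 1 and 2 need no common input domain. Under stationarity, their filters take a familiar form.

**Corollary 1.** *Let the outputs be jointly stationary and mean-square continuous on the torus $\mathbb T^d$, with i.i.d. uniform source designs. Suppose that output $i$ depends only on the coordinates in $\mathcal D_i\subseteq\{1,\dots,d\}$. Let $\hat f_i$ be the posterior mean of source $i$ given its own data. Then the Fourier coefficients of $\tilde\mu$ are*
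$$\tilde\mu_k=\sum_ih_{ik}\,(\hat f_i)_k ,$$
*where the $h_{ik}$ are deterministic and vanish unless $k$ is supported in $\mathcal D_i\cap\mathcal D_t$. The models in Theorem 1(b) and the model $\theta^\circ$ are stationary.*

Each source is thus fitted, integrated over its private features, filtered, and extended as a constant along the features it lacks. This is the marginalization and expansion idea of [1], with marginalization performed after the fit. Under these assumptions, no other method of domain adaptation improves its mean squared error by more than the factor $\kappa$.

### 3.4 Implementation with an unknown covariance

Given the filters, $\tilde f$ requires one linear solve per output. Computing the filters is a separate step, which uses the covariance among sources but no data.

An unknown covariance can be handled from one data set by the standard mixture argument [15]. Take countably many candidate joint models $h$, with decoupled densities $\tilde p_h$ and positive weights $\pi_h$ summing to $1/2$. Let $p_0$ be any target-only density, and put $\bar p=p_0/2+\sum_h\pi_h\tilde p_h$.

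**Corollary 2.** *We always have $J(\bar p)\le J(p_0)+\log2$. If candidate $h$ is the true model, then also $J(\bar p)\le\kappa J^*+\log(1/\pi_h)$.*

This follows from $\bar p\ge p_0/2$, $\bar p\ge\pi_h\tilde p_h$ and Theorem 1(a). The total negative transfer is at most $\log 2$, and $\lambda$ does not appear.

## 4 Analytical case studies

### 4.1 Case I: the square root is necessary

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $q\ge1$, some instance with $\lambda=q$ and $\kappa=1$ has the following property. Every arrowhead model whose expected log-likelihood is within $c$ of the supremum over all arrowhead models satisfies*
$$J(\theta)\ge c\sqrt\lambda\,J^* .$$

The instance, given in Appendix D, consists of repeated measurements of one Gaussian variable. The next case shows that the loss also occurs in nonparametric regression with well-sampled sources.

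### 4.2 Case II: more target data can hurt

On the circle $\mathbb R/\mathbb Z$, let $f_1=\dots=f_q=f_t=f$ be stationary with spectrum
$$S_k=(1+|k|)^{-p},\qquad k\in\mathbb Z,\quad p>1 .$$
Put $\beta=1-1/p$. Each source has $n$ i.i.d. uniform sites and the target has $n_t$. Every site is measured twice with noise variance $2$, so its average has noise variance $1$. The duplicates separate measurement noise from very rough kernels.

Fix $\bar v\ge3\sum_kS_k$. Let $\Theta$ be the class of all stationary arrowhead models with target prior variance at most $\bar v$. All noise variances are free parameters. Let $\mathrm{MSE}_j(\theta)$ be the integrated mean squared error of the posterior mean under $\theta$, given all source data and the first $j$ target sites.

**Theorem 4.** *Put $N=(q^2n^4/n_t)^{1/3}$. Let $n\to\infty$, with $q$ and $n_t$ satisfying*
$$n/q\le n_t\le n\sqrt q,\qquad N^{1/p}\log(qn)=o\big(\min(n,n_t)\big).$$
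*For all large $n$, every $\theta\in\Theta$ with $L(\theta)\ge\sup_\Theta L-n_tN^{-\beta}$ satisfies*
$$\frac{J(\theta)}{n_t}\asymp\frac1{n_t}\sum_{j=0}^{n_t-1}\mathrm{MSE}_j(\theta)\asymp N^{-\beta},\qquad \min_{0\le j\le n_t}\mathrm{MSE}_j(\theta)\gtrsim N^{-\beta}.$$
*In contrast, the decoupled predictor and suitable members of $\Theta$ have integrated mean squared error $O((qn)^{-\beta})$ for every $j$. The constants depend only on $p$ and $\bar v$.*

The proof is in Appendix E. The effective sample size $N$ falls from $qn$ to $n\sqrt q$ as $n_t$ rises from $n/q$ to $n\sqrt q$.

For example, take $p=2$, $q=n$ and $n_t=\lfloor n^\gamma\rfloor$ with $6/7<\gamma\le3/2$. The decoupled error is $O(n^{-1})$. The likelihood fit has average error of order $n^{-1+\gamma/6}$, which is $n^{-5/6}$ at $n_t=n$ and worsens to $n^{-3/4}$ at $n_t=n^{3/2}$. The loss is not caused by unrelated sources, since every source equals the target.

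## 5 Conclusion

Treating well-sampled sources as independent costs almost nothing in the predictors that an MGCP with unrestricted kernels can represent. Selecting among those predictors by expected likelihood can cost a factor of order $\sqrt\lambda$ in log-loss, and no more when $\kappa$ is bounded. The loss is avoided by transferring filtered source means and specifying the residual covariance separately.

Three questions remain open: the behavior of the likelihood maximizer computed from one realization, the corresponding bounds for narrow families such as Gaussian smoothing kernels, and guarantees for fixed functions.

## Appendix A: Two lemmas

Put $M_i=A_i(I+A_i)^{-1}=I-\mathbb E(I+B_i)^{-1}$.

**Lemma 1.** *For $F\in\mathcal H$ and $a_i\in\mathcal H_i$,*
$$\mathbb E\Big(F-\sum_i\widehat{a_i}\Big)^2=\Big\|F-\sum_iM_ia_i\Big\|^2+\sum_i\langle a_i,(M_i-M_i^2)a_i\rangle.\tag{5}$$
*If $G=RF$ and $a_i=(I+A_i)\Pi_iG-d_i$, this equals*
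$$\langle F,RF\rangle+\Big\|\sum_iM_id_i\Big\|^2+\sum_i\langle d_i,(M_i-M_i^2)d_i\rangle.\tag{6}$$

**Proof.** The local posterior mean is
$$\widehat{a_i}=\sigma_i^{-2}\sum_j\langle(I+B_i)^{-1}a_i,f_i(x_{i,j})\rangle\,y_{i,j}.$$
Hold the processes fixed. Averaging over the noise gives the random variable $B_i(I+B_i)^{-1}a_i$, and averaging next over the design gives $M_ia_i$. Also $\mathbb E\,\widehat{a_i}^{\,2}=\langle a_i,M_ia_i\rangle$, by the law of total variance.

Given the processes, the variables $\widehat{a_i}-M_ia_i$ are therefore independent and centered. Their unconditional variances are $\langle a_i,(M_i-M_i^2)a_i\rangle$. This proves (5).

For (6), use
$$F-\sum_iA_iG=G,\qquad (M_i-M_i^2)(I+A_i)\Pi_iG=M_iG .$$
The terms linear in $d_i$ cancel. The constant term is $\|G\|^2+\sum_i\langle G,A_iG\rangle=\langle F,RF\rangle$. ∎

**Lemma 2.** *If $X_i$ is an i.i.d. sample, then*
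$$A_i\succeq\Big(\frac1{n_i}\sum_{j=0}^{n_i-1}\frac{\sigma_i^2}{\sigma_i^2+\varepsilon_{i,j}}\Big)T_i .$$

**Proof.** Drop the index $i$. Let $P_j$ be the posterior covariance operator after $j$ observations. Put $\bar P_j=\mathbb EP_j$ and $u=f(x_{j+1})$. Then
$$\langle a,P_{j+1}a\rangle=\langle a,P_ja\rangle-\frac{\langle a,P_ju\rangle^2}{\sigma^2+\langle u,P_ju\rangle}.$$
Fix $x_{j+1}$ and average over the earlier points. By Cauchy–Schwarz, the fraction has mean at least $\langle a,\bar P_ju\rangle^2/(\sigma^2+\varepsilon_j)$. Averaging over $x_{j+1}$ gives
$$\bar P_{j+1}\preceq\bar P_j-\bar P_jQ_j\bar P_j\preceq(\bar P_j^{-1}+Q_j)^{-1},\qquad Q_j=\frac{\sigma^2T}{n(\sigma^2+\varepsilon_j)}.$$
The second inequality follows from $I-Y\preceq(I+Y)^{-1}$ with $Y=\bar P_j^{1/2}Q_j\bar P_j^{1/2}$. Invert and sum over $j$, using $\bar P_0=I$ and $\bar P_n^{-1}=I+A$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

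**Part (a).** The function $\langle F,Y^{-1}F\rangle=\sup_G\{2\langle F,G\rangle-\langle G,YG\rangle\}$ is convex and decreasing in $Y$. Hence, for $s\ge0$,
$$(R^{-1}+sB_t)^{-1}\preceq\kappa\Big(I+\sum_iT_i+sB_t\Big)^{-1}\preceq\kappa\,\mathbb E\Big[\Big(I+\sum_iB_i+sB_t\Big)^{-1}\,\Big|\,X_t\Big].\tag{7}$$

By (6) and polarization, the residual $f_t-\tilde\mu$ has second-moment kernel $\tilde k$. It is independent of $(X_t,\epsilon_t)$. The regression on target data is linear, with weights depending only on $X_t$. Its mean squared error given $X_t$ is therefore the posterior variance for the kernel $\tilde k$. By the Woodbury identity this is $\langle f_t(x),(R^{-1}+B_t)^{-1}f_t(x)\rangle$. Now apply (7) with $s=1$.

For a kernel $k$, put
$$\Psi(k)=\tfrac12\mathbb E\log\det\big(I+k(X_t,X_t)/\sigma_t^2\big).$$
By (3), $J(\tilde p)=\Psi(\tilde k)$. The same formula with the cokriging covariance given $y_S$ yields $J^*$. If $k(x,x')=\langle f_t(x),Y^{-1}f_t(x')\rangle$, differentiation and the Woodbury identity give
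$$\log\det\big(I+k(X_t,X_t)/\sigma_t^2\big)=\int_0^1\operatorname{tr}\big[B_t(Y+sB_t)^{-1}\big]\,ds .$$
Integrating (7) against $B_t$ proves
$$\Psi(\tilde k)\le\kappa J^*.\tag{8}$$

**Part (b).** Given maps $x\mapsto a_i(x)\in\mathcal H_i$ and a covariance kernel $W$, define an arrowhead model $\theta(a,W)$ as follows. Take independent white noises on the spaces $\mathcal H_i$, and set $g_{ii}(x)=f_i(x)$ and $g_{it}(x)=a_i(x)$. Give the last term of (2) covariance $W$, and use the true noise variances. Every source has its true marginal law, and
$$\mu_\theta=\sum_i\widehat{a_i},\qquad V_\theta=U+W,\qquad U(x,x')=\sum_i\langle a_i(x),(I+B_i)^{-1}a_i(x')\rangle.\tag{9}$$

In $\theta(a^*,\tilde k)$, multiply $g_{ii}$, $g_{it}$ and $\sigma_i$ by $\tau>0$ for every source. The conditional mean remains $\tilde\mu$, and the conditional covariance becomes $\tau^2U+\tilde k$. Since $U$ is bounded, the target regression weights converge uniformly over designs as $\tau\to0$. This gives convergence in $L^2$.

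**Part (c).** Apply Jensen's inequality to the average in Lemma 2. ∎

**Sharpness of $\kappa$.** Take $q$ copies of one source with an i.i.d. design and $\varepsilon_j\to0$. Take no target data, and let the target be $F=TG$ for some $G$ with $TG\neq0$. Lemma 2, applied to the pooled sample, bounds the cokriging error by $(1+o(1))\langle G,TG\rangle/q$ as $q\to\infty$. By Cauchy–Schwarz, the decoupled error is
$$\langle F,(I+qA)^{-1}F\rangle\ge\frac{\langle G,TG\rangle^2}{\|G\|^2+q\langle G,AG\rangle}.$$
The lower limit of the ratio is at least $\langle G,TG\rangle/\langle G,AG\rangle$, whose supremum over $G$ is $\kappa$.

**Proof of Corollary 1.** Translations act unitarily on $\mathcal H$. They preserve each $\mathcal H_i$ and the law of each source operator $B_i$, so they commute with $\Pi_i$, $A_i$ and $R$.

Complexify $\mathcal H$, and let $\xi_{ik}$ be the $k$th Fourier coefficient of $f_i$. The vector $(I+A_i)\Pi_iR\,\xi_{tk}$ lies in $\mathcal H_i$ and transforms by the $k$th character. It is therefore a multiple $h_{ik}\xi_{ik}$. Unless $k$ is supported in $\mathcal D_i\cap\mathcal D_t$, one of $\xi_{ik},\xi_{tk}$ vanishes and we may take $h_{ik}=0$.

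The models above and in Appendix C are built from operators that commute with translations, so they are stationary. ∎

## Appendix C: Proof of Theorem 2

Let $\varphi(\alpha)=\sqrt\lambda\,\alpha/(1+\sqrt\lambda\,\alpha)$ for $\alpha\ge0$. With $z=\lambda\alpha$ we have $\varphi=z/(z+\sqrt\lambda)$ and $\lambda z/(z+\sqrt\lambda)^2\le\sqrt\lambda/4$. It follows that
$$(1-\varphi)^2(\lambda\alpha^2+\alpha)=(1-\varphi)^2z\,(\alpha+\lambda^{-1})\le\frac{\sqrt\lambda}4(\alpha+\lambda^{-1}),\tag{10}$$
$$\varphi^2(1+\alpha)=\varphi^2\,\frac{z+\lambda}{z+1}\,(\alpha+\lambda^{-1})\le\Big(1+\frac{\sqrt\lambda}4\Big)(\alpha+\lambda^{-1}).\tag{11}$$

For $F\in\mathcal H$, put $G=RF$, $G_i=\Pi_iG$ and $a_i=\varphi(A_i)(I+A_i)G_i$. The second inequality in (1) gives
$$\sum_i\langle G_i,(A_i+\lambda^{-1}I)G_i\rangle\le\langle F,RF\rangle.\tag{12}$$
Apply (6) with $d_i=(I-\varphi(A_i))(I+A_i)G_i$. The first inequality in (1), followed by (10) and (12), gives
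$$\mathbb E\Big(F-\sum_i\widehat{a_i}\Big)^2\le\langle F,RF\rangle+\sum_i\big\langle G_i,(I-\varphi(A_i))^2(\lambda A_i^2+A_i)G_i\big\rangle\le\Big(1+\frac{\sqrt\lambda}4\Big)\langle F,RF\rangle .$$
Similarly, (11) and (12) give
$$\sum_i\mathbb E\langle a_i,(I+B_i)^{-1}a_i\rangle=\sum_i\big\langle G_i,\varphi(A_i)^2(I+A_i)G_i\big\rangle\le\Big(1+\frac{\sqrt\lambda}4\Big)\langle F,RF\rangle .$$

Define $a_i(x)$ by taking $F=f_t(x)$. Let $W$ be the second-moment kernel of $f_t-\sum_i\widehat{a_i}$, and set $\theta^\circ=\theta(a,W)$. The map $F\mapsto a_i$ is linear, so the last two displays apply to all linear combinations of target values. They imply
$$\mathbb EU+W\preceq(2+\sqrt\lambda/2)\,\tilde k .$$

Evaluate all kernels on $X_t$. By (3) and (9),
$$2J(\theta^\circ)=\mathbb E\log\det\Big(I+\frac{U+W}{\sigma_t^2}\Big)+\mathbb E\operatorname{tr}\big[(U+W+\sigma_t^2I)^{-1}(rr^T+\sigma_t^2I)\big]-n_t .$$
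Deleting $U$ can only increase the trace. After deletion its mean is $n_t$, because $\mathbb E[rr^T\mid X_t]=W$. Concavity of $\log\det$, the inequality $\log(1+cx)\le c\log(1+x)$ for $c\ge1$, and (8) now give
$$J(\theta^\circ)\le\Psi(\mathbb EU+W)\le\kappa(2+\sqrt\lambda/2)J^* .$$
Finally, the source terms in (4) are nonnegative and vanish at $\theta^\circ$. Hence
$$J(\theta)\le D(\theta)\le D(\theta^\circ)+\Delta=J(\theta^\circ)+\Delta .\qquad∎$$

## Appendix D: Proof of Theorem 3

Put $\psi(x)=\min(1,x^2)$. From $\chi(1+x)=\int_0^xu(1+u)^{-2}du$ we obtain
$$\chi(1+x)\ge\psi(x)/8\quad(x>-1),\qquad \chi(1+x)\le x^2/2\quad(x\ge0).\tag{13}$$

Let every domain be a single point. Let all outputs equal $\xi\sim\mathcal N(0,S)$, observed with unit noise. Take two observations per source, $n_t=\lceil2\sqrt q\rceil$ and $S=\delta/n_t$, where $\delta$ is a small absolute constant. Then $\lambda=q$, $\kappa=1$ and
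$$2J^*=\log\Big(1+\frac{n_tS}{1+2qS}\Big)\le\frac{n_t}{2q}\le\frac3{2\sqrt q}.$$

Consider any arrowhead model. Denote its noise variances by $\nu_i,\nu_t$, its source variances by $s_i$, and its source–target covariances by $a_i\sqrt{s_i}$, with $a_i=0$ if $s_i=0$. Writing $\bar y_i$ for the source averages, we have
$$\mu_\theta=\sum_i\frac{2a_i\sqrt{s_i}}{\nu_i+2s_i}\,\bar y_i,\qquad V_\theta\ge\sum_i\frac{a_i^2\nu_i}{\nu_i+2s_i}.$$
Equations (3) and (4) become
$$2J(\theta)=(n_t-1)\chi(\nu_t)+\chi(\nu_t+n_tV_\theta)+\frac{n_t\,\mathbb E(\xi-\mu_\theta)^2}{\nu_t+n_tV_\theta},$$
$$2D(\theta)=\sum_i\Big[\chi(\nu_i)+\chi\Big(\frac{\nu_i+2s_i}{1+2S}\Big)\Big]+2J(\theta).$$

The model with true marginals and no transfer has $2D=\log(1+\delta)\le\delta$. Thus any model within $\delta/2$ of the best likelihood has $2D\le2\delta$. For small $\delta$, (13) shows that the squared distances from $1$ of all the arguments of $\chi$ sum to at most $16\delta$. With an absolute constant $C$, we deduce
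$$\max_is_i\le C\sqrt\delta,\qquad \sum_is_i\le C\sqrt{q\delta},\qquad \sum_ia_i^2\le2V_\theta\le C\sqrt\delta/n_t .$$

By Cauchy–Schwarz, the coefficient of $\xi$ in $\mu_\theta$ is $O(\sqrt\delta)$. Choose $\delta$ so that this coefficient is at most $1/2$ and $\nu_t+n_tV_\theta\le2$. Then $2J(\theta)\ge n_tS/8=\delta/8$. The theorem holds with $c=\delta/12$. ∎

## Appendix E: Proof of Theorem 4

Put $m=\lceil N^{1/p}\rceil$, $\eta=n_t/N$ and $\rho=n/N$. The hypotheses give $n\sqrt q\le N\le qn$, and hence
$$\eta\le1,\qquad\rho\le1,\qquad\eta\le q\rho^2,\qquad \eta m\asymp n_tN^{-\beta},\qquad m=o(\min(n,n_t)).\tag{14}$$
Throughout, $C$ denotes constants depending only on $p$.

Write $f=\sum_k\xi_ke_k$, where $e_k(x)=e^{2\pi\mathrm ikx}$ and $\mathbb E\,\xi_k\bar\xi_l=S_k\mathbf 1_{k=l}$. Replace each pair of measurements by its average and its half-difference. The half-differences are independent standard normal variables. Below, $y_i$ denotes the averages, and $\nu_i$ is half the model's noise variance.

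### E.1 A model with high likelihood

All sources have the same operators $A$ and $M$. These commute with translations, so they are diagonal in the basis $(\xi_k)$. Their eigenvalues satisfy
$$nS_k/\kappa\le A_k\le nS_k,\qquad M_k=\frac{A_k}{1+A_k},$$
and $\kappa\le1+\sum_kS_k$ by Theorem 1(c). For any number of target sites, the decoupled error is at most
$$\tilde k(x,x)=\sum_k\frac{S_k}{1+qA_k}\le C(qn)^{-\beta}.$$
The models of Theorem 1(b) lie in $\Theta$ for small $\tau$. This proves the assertion about the rate $(qn)^{-\beta}$.

Now let $\theta^\flat=\theta(a,0)$, with
$$a_i(x)=\sum_{|k|\le m}\frac{\xi_ke_k(x)}{qM_k}.$$
Its target spectrum is $u_k=S_k/(qM_k^2)$ for $|k|\le m$. Since $u_k\le2S_k+CN/(qn^2)$ and $N/(qn^2)\le1/n_t$, we have $\theta^\flat\in\Theta$ for large $n$. By (5),
$$\mathbb E\big(f(x)-\mu_{\theta^\flat}(x)\big)^2=\sum_{|k|\le m}\frac{S_k}{qA_k}+\sum_{|k|>m}S_k\le\frac{Cm}N .$$
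So the quadratic term in the first expression of (3) contributes at most $C\eta m$.

To bound the trace term, split the frequencies $|k|\le m$ according to whether $nS_k\ge1$. On $X_t$ this gives $U\preceq2U_1+2U_2$. Here $U_1$ is the model's conditional covariance of the part with $nS_k\ge1$, and $U_2$ is its *prior* covariance of the other part.

In the first part $M_k\ge1/(1+\kappa)$, so
$$\mathbb E\operatorname{tr}U_1=n_t\sum_{nS_k\ge1}\frac{S_k}{qA_kM_k}\le\frac{Cn_tm}{qn}\le C\eta m .$$
In the second part $u_k\le CN/(qn^2)$. With sums over that part,
$$\mathbb E\|U_2\|_F^2\le n_t\Big(\sum u_k\Big)^2+n_t^2\sum u_k^2\le\frac{Cn_t^2mN^2}{q^2n^4}=C\eta m .$$
On $[1,\infty)$ we have $0\le\chi'\le1$. Monotonicity of eigenvalues and (13) give
$$\operatorname{tr}\chi(I+U)\le2\operatorname{tr}U_1+2\|U_2\|_F^2 .$$
Therefore $D(\theta^\flat)=J(\theta^\flat)\le C\eta m$. Every $\theta$ in the theorem consequently satisfies
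$$J(\theta)\le D(\theta)\le C\eta m.\tag{15}$$

### E.2 Every model satisfying (15) has large error

In Fourier coordinates, a stationary arrowhead model reads
$$\xi_{ik}=\sqrt{s_{ik}}\,Z_{ik},\qquad \xi_{tk}=\sum_ia_{ik}Z_{ik}+\sqrt{s_{tk}}\,Z_{tk}.$$
Let $K$ be a large integer, to be chosen in terms of $p$. The constants $C$ do not depend on $K$. Put
$$\mathcal B=\{k:Km<|k|\le2Km\},\qquad b=|\mathcal B|=2Km,\qquad s_*=\min_{k\in\mathcal B}S_k .$$
Let $\Phi_i$ be the matrix with columns $e_k(X_i)$, $k\in\mathcal B$. We show that the model transfers little at most frequencies of $\mathcal B$, and that the target data cannot compensate.

**Step 1: a good design.** We use the matrix Chernoff inequality [16, Theorem 1.1] in the following form. Suppose that independent positive semidefinite $d\times d$ matrices have norm at most $d$, and that their sum has mean $n'I$. Then the sum has spectrum in $[n'/2,2n']$ with probability at least $1-2de^{-n'/(8d)}$.

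Take $d=4Km+1$ and a union bound over the outputs. With probability tending to one, the Gram matrix of $\{e_k(X_i):|k|\le2Km\}$ has spectrum in $[n_i/2,2n_i]$ for every source and for the target.

Let $C_i$ and $C_i'$ be the true and model covariances of $y_i$. Put $\Sigma=\nu_tI+V_\theta(X_t,X_t)$ and $r=f(X_t)-\mu_\theta(X_t)$. By (3) and (4), $2D(\theta)$ is the mean of the nonnegative quantity
$$\sum_i\big[n\chi(\nu_i)+\operatorname{tr}\chi(C_i^{-1}C_i')\big]+n_t\chi(\nu_t)+\operatorname{tr}\chi(\Sigma)+\mathbb E[r^T\Sigma^{-1}r\mid X].\tag{16}$$
By Markov's inequality, with probability at least $1/3$ the Gram bounds hold and (16) is at most $C\eta m$. Fix such a design. Since $m=o(\min(n,n_t))$, all $\nu_i$ and $\nu_t$ lie in $[1/2,2]$ for large $n$.

**Step 2: the modeled source spectra are small.** The Gram matrix of any $Km$ consecutive frequencies equals a principal submatrix of the one in Step 1. Summing over such blocks gives, for large $K$,
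$$\Big\|\sum_{|k|>Km}S_k\,e_k(X_i)e_k(X_i)^*\Big\|\le4n\sum_{j\ge1}(jKm)^{-p}\le\rho .$$
Let $Q$ project onto the orthogonal complement of $\{e_k(X_i):|k|\le Km\}$. On its range, the quadratic form of $C_i$ is at most that of $(1+\rho)I$.

Moreover, $C_i'\succeq\nu_iI+\Phi_i\operatorname{diag}(s_{ik})\Phi_i^*$. The matrix $\Phi_i^*Q\Phi_i$ is a Schur complement of the Gram matrix, so it dominates $(n/2)I$.

Let $1+x_{ij}$ be the $j$th largest eigenvalue of $C_i^{-1}C_i'$. Let $s_{i(j)}$ be the $j$th largest of the $s_{ik}$, $k\in\mathcal B$. The Courant–Fischer principle, restricted to subspaces of the range of $Q$, yields
$$1+x_{ij}\ge\frac{\nu_i+ns_{i(j)}/2}{1+\rho},\qquad j\le b .$$
For the frequency $k$ of rank $j$, put $d_{ik}=2|\nu_i-1|+4|x_{ij}|$. By (13), (16) and $b\le n$,
$$ns_{ik}\le2\rho+d_{ik},\qquad\sum_i\sum_{k\in\mathcal B}\psi(d_{ik})\le C\eta m.\tag{17}$$

**Step 3: the modeled transfer coefficients are small.** Within the model, condition additionally on $Z_t$ and on all $Z_{ik}$ with $k\notin\mathcal B$. This can only decrease $V_\theta$. The remaining conditional covariance of $(Z_{ik})_{k\in\mathcal B}$ is
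$$\Big(I+\nu_i^{-1}\operatorname{diag}(\sqrt{s_{ik}})\,\Phi_i^*\Phi_i\operatorname{diag}(\sqrt{s_{ik}})\Big)^{-1}\succeq\operatorname{diag}\big((1+4ns_{ik})^{-1}\big).$$
The sources are independent in the model, so
$$\Sigma\succeq\nu_tI+\Phi_t\operatorname{diag}(w_k)\Phi_t^*,\qquad w_k=\sum_i\frac{|a_{ik}|^2}{1+4ns_{ik}} .$$
The $j$th largest eigenvalue of $\Sigma$ is thus at least $\nu_t+n_tw_{(j)}/2$. As in Step 2,
$$\sum_{k\in\mathcal B}\psi(n_tw_k)\le C\eta m.\tag{18}$$

**Step 4: little signal is transferred.** Put $\delta=1/5000$, and let $\mathcal G$ be the set of $k\in\mathcal B$ with
$$\sum_i\psi(d_{ik})+\psi(n_tw_k)\le\delta^2\eta .$$
By (17) and (18), $|\mathcal G|\ge7b/8$ for large $K$. For $k\in\mathcal G$ we have $ns_{ik}\le3$ for all $i$. Using Cauchy–Schwarz and (14),
$$\sum_i|a_{ik}|^2\le13w_k\le\frac{13\delta\sqrt\eta}{n_t},\qquad\sum_is_{ik}\le\frac{2q\rho+\sqrt{q\eta}}n\le\frac{3q}N .$$

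The $k$th Fourier coefficient of $\mu_\theta$ is $\sum_ia_{ik}\sqrt{s_{ik}}\,e_k(X_i)^*C_i'^{-1}y_i$. Under the true law, it depends on $\xi_{\mathcal B}=(\xi_l)_{l\in\mathcal B}$ through the row vector
$$\Gamma_k=\sum_ia_{ik}\sqrt{s_{ik}}\,e_k(X_i)^*C_i'^{-1}\Phi_i .$$
We have $\|e_k(X_i)\|=\sqrt n$, $\|C_i'^{-1}\|\le2$ and $\|\Phi_i\|\le\sqrt{2n}$. For $k\in\mathcal G$ it follows that
$$\|\Gamma_k\|^2\le8n^2\sum_i|a_{ik}|^2\sum_is_{ik}\le312\,\delta\,\frac{qn^2}{n_t^{1/2}N^{3/2}}=312\,\delta\le\frac1{16}.$$
The matrix $\Gamma$ with rows $\Gamma_k$, $k\in\mathcal G$, therefore has nuclear norm $\|\Gamma\|_*\le b/4$.

**Step 5: the target data do not compensate.** Write $r$ as $Y\xi_{\mathcal B}$ plus terms uncorrelated with $\xi_{\mathcal B}$. Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $2$. By (13) and (16), both $\operatorname{rank}P$ and $s_*\|(I-P)Y\|_F^2$ are at most $Cm$. Choose $K$ so large that also
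$$\operatorname{rank}P\le b/8,\qquad s_*\|(I-P)Y\|_F^2\le b .$$

For any $j\le n_t$, the posterior mean using $j$ target sites is $\mu_\theta$ plus a design-dependent linear function of $r+\epsilon_t$. Let $H$ be the matrix that gives the Fourier coefficients in $\mathcal G$ of this correction. Let $I_{\mathcal G}$ be the matrix that selects the coordinates $\mathcal G$ from $\mathcal B$, and put
$$\Omega=I_{\mathcal G}-\Gamma-HY .$$
The coefficients $\xi_k$ and the noises are uncorrelated. By Parseval's identity, the integrated mean squared error $E$ given the design satisfies
$$E\ge s_*\|\Omega\|_F^2+\|H\|_F^2 .$$

Consider the identity
$$I_{\mathcal G}-HPY=\Omega+\Gamma+H(I-P)Y .$$
The left side has at least $|\mathcal G|-\operatorname{rank}P\ge3b/4$ singular values that are at least one. Taking nuclear norms,
$$\frac{3b}4\le\sqrt b\,\|\Omega\|_F+\frac b4+\|H\|_F\|(I-P)Y\|_F\le\frac b4+2\sqrt{\frac{bE}{s_*}} .$$
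Thus $E\ge s_*b/16$. The designs fixed in Step 1 have probability at least $1/3$, and $s_*\ge(3Km)^{-p}$. Hence
$$\mathrm{MSE}_j(\theta)\ge s_*b/48\gtrsim N^{-\beta},\qquad0\le j\le n_t.\tag{19}$$

### E.3 Matching the bounds

Apply the sequential form of (3) to the site averages. The half-differences only add a nonnegative term to $J(\theta)$. Every predictive variance is at most $\bar v+\nu_t\le\bar v+2$. Each new target site is uniform and independent of the earlier data, so
$$2J(\theta)\ge\frac1{\bar v+2}\sum_{j=0}^{n_t-1}\mathrm{MSE}_j(\theta).$$
Together with (14), (15) and (19), this proves the theorem. ∎
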